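\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ga}{\operatorname{Gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Admissibility of objective Bayes estimators for the entropy of the Gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several objective priors have been proposed for estimating the entropy of a gamma distribution with unknown shape $\alpha$ and rate $\beta$, and they have been ranked by simulated mean square error. We determine which priors give an estimator whose mean square error cannot be uniformly improved. Let the prior be $p(\alpha)/\beta$, where $p$ behaves like $\alpha^{a-1}$ at zero and like $\alpha^{-b-1}$ at infinity. At every sample size for which it exists, the posterior mean of the Shannon entropy is admissible if and only if $a\ge2$ and $b\ge0$. The Jeffreys prior, both reference priors and the matching prior fail this test, and the maximum likelihood estimator is also inadmissible. If the loss is divided by the asymptotic variance, exactly one of the four priors gives an admissible rule. For the R\'enyi entropy of any order $q<1$ the condition becomes $a\ge3$ and $b\ge0$. The difference comes from a Stein effect that disappears at $q=1$.
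\end{abstract}

\section{Introduction}

The entropy of a parametric distribution is usually estimated by maximum likelihood or by a posterior mean under an objective prior. Such priors are improper, so the resulting estimator need not be \emph{admissible}: another estimator may have a mean square error that is never larger and sometimes smaller.

Let $X_1,\dots,X_n$, $n\ge2$, be a sample from the gamma density
\[
f(x|\alpha,\beta)=\frac{\beta^\alpha}{\Gamma(\alpha)}x^{\alpha-1}e^{-\beta x},\qquad x>0,
\]
with $\alpha,\beta>0$ both unknown. The R\'enyi entropy $(1-q)^{-1}\log\int f^q$ is finite on the whole family exactly for $0<q\le1$, where $q=1$ stands for the Shannon entropy. It equals $H=h(\alpha)-\log\beta$, with
\[
h(\alpha)=\begin{cases}
\alpha+\log\Gamma(\alpha)+(1-\alpha)\psi(\alpha),&q=1,\\[3pt]
\dfrac{\log\Gamma(q\alpha+1-q)-q\log\Gamma(\alpha)-(q\alpha+1-q)\log q}{1-q},&q<1,
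\end{cases}
\]
and $\psi$ the digamma function.

Ramos et al.\ \cite{ramos} studied the posterior mean of the Shannon entropy under four objective priors. They compared these estimators by simulation, recommended the matching prior, and proposed the R\'enyi entropy as a next step. We ask whether any of their estimators is admissible and, more generally, which priors give admissible estimators.

Earlier decision-theoretic work on entropy concerns mainly location-scale models. There the best equivariant estimator can typically be improved by the argument of Stein \cite{stein}; see \cite{misra,kourouklis}. For the gamma model, the finite-sample admissibility results in \cite{masih,komaki,li} take the shape as known, while \cite{tanaka} treats second-order asymptotic admissibility for the shape itself. The classical criteria of Karlin \cite{karlin} and Brown and Hwang \cite{bh} concern the mean parameter of an exponential family. We know of no earlier characterization of admissibility for the gamma entropy with both parameters unknown.

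The closest results come from a different problem. For a shifted exponential distribution with location $\xi$ and scale $\sigma$, the best equivariant estimator of $\xi+\lambda\sigma$ is admissible when $1/n\le\lambda\le1+1/n$ (Rukhin \cite{rukhin}) and inadmissible for the other $\lambda\ge0$ (Rukhin and Strawderman \cite{rs}). As $\alpha\to0$, the variable $-\log X_i$ is approximately shifted exponential with $\xi=\log\beta$ and $\sigma=1/\alpha$. Moreover $-H\approx\xi+\lambda\sigma$, where
\[
\lambda=1\ \text{ if } q=1,\qquad \lambda=0\ \text{ if } q<1.
\]
Thus the Shannon entropy lies inside Rukhin's range and the other R\'enyi entropies lie outside it. This analogy guided our proofs, although they do not use the results of \cite{rukhin,rs}.

In this paper we give a necessary and sufficient condition for admissibility, for every $q\in(0,1]$ and all scale-invariant priors with power behaviour at both ends. Admissibility is among all estimators unless stated otherwise, and $n$ is fixed throughout.

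Section \ref{freq} reduces the problem and improves on the maximum likelihood estimator (MLE). Section \ref{bayes} states the characterization and applies it to the priors of \cite{ramos}. Section \ref{comp} measures the improvement, and Section \ref{final} lists what remains open. The proofs are collected in Section \ref{app}.

\section{Frequentist approach}\label{freq}

Below, $c$ and $C$ are positive constants that may change from line to line, $\Ga(k)$ has shape $k$ and rate one, and $\nu=(n-1)/2$. The statistics
\[
S=\sum_{i=1}^nX_i,\qquad T=n\log(S/n)-\sum_{i=1}^n\log X_i
\]
are jointly sufficient and independent, and $G=\beta S$ is $\Ga(n\alpha)$. Since $(X_i/S)_i$ is a Dirichlet vector, the density of $T$ on $(0,\infty)$ has the form
\[
\frac{e^{-\alpha t}w(t)}{\Omega(\alpha)},\qquad \Omega(\alpha)=\frac{n^{n\alpha}\Gamma(\alpha)^n}{\Gamma(n\alpha)},
\]
where $w>0$ does not depend on $\alpha$. We have $\Omega(\alpha)=n\alpha^{1-n}(1+O(\alpha))$ at zero and $\Omega(\alpha)\sim c\alpha^{-\nu}$ at infinity.

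\begin{lemma}\label{lemT}
In total variation, $\alpha T$ tends to $\Ga(n-1)$ as $\alpha\to0$ and to $\Ga(\nu)$ as $\alpha\to\infty$. For each $\tau<1$, uniformly in $\alpha>0$ and $x>0$,
\[
Ee^{\tau\alpha T}\le C_\tau,\qquad E(\alpha T)^{-1/4}\le C,\qquad P(\alpha T>x)\ge\frac{ce^{-x}}{1+x}.
\]
\end{lemma}
\begin{proof} See Appendix \ref{alem}. \end{proof}

A \emph{scale-equivariant} estimator increases by $\log u$ when the data are multiplied by $u$. If it depends only on $(S,T)$, it has the form $\delta=\log S+d(T)$, and its risk is
\begin{equation}\label{risk}
E(\delta-H)^2=\psi'(n\alpha)+E\big(d(T)-g(\alpha)\big)^2,\qquad g(\alpha)=h(\alpha)-\psi(n\alpha).
\end{equation}
The standard expansions of $\Gamma$ and $\psi$ give, uniformly in $\alpha>0$,
\begin{equation}\label{hg}
h(\alpha)=-\frac{\lambda}{\alpha}+O(1+|\log\alpha|),\qquad
g(\alpha)=-\frac{\lambda-1/n}{\alpha}+O(1+|\log\alpha|).
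\end{equation}
They also give a constant $g_\infty$ such that
\begin{equation}\label{ginf}
g(\alpha)=-\tfrac12\log\alpha+g_\infty+o(1)\qquad(\alpha\to\infty).
\end{equation}

\begin{theorem}\label{dom}
Let $q=1$ and $\delta=\log S+d(T)$, where $d$ is continuous and $|d(t)|\le C(1+t+|\log t|)$. Suppose that $d(t)/t\to-\gamma$ as $t\to\infty$, with $\gamma>\gamma_n=(n-1)/n^2$. Then for every sufficiently large $t_0$ there is $\eta\in(0,1]$ such that
\[
\delta^*=\delta+(\gamma-\gamma_n)(T-t_0)_+-\eta\one\{1\le T\le2\}
\]
has strictly smaller risk than $\delta$ at every $(\alpha,\beta)$.
\end{theorem}
\begin{proof} See Appendix \ref{adom}. \end{proof}

The MLE has $d(T)=h(\hat\alpha)-\log(n\hat\alpha)$, where $\log\hat\alpha-\psi(\hat\alpha)=T/n$. Here $\hat\alpha\sim n/T$ as $T\to\infty$ and $\hat\alpha\sim n/(2T)$ as $T\to0$. The theorem applies with $\gamma=1/n$, so the MLE of the Shannon entropy is inadmissible for every $n\ge2$.

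\section{Bayesian Inference}\label{bayes}

\begin{definition}
A prior $\pi(\alpha,\beta)=p(\alpha)/\beta$ has \emph{indices} $(a,b)\in\mathbb R^2$ if $p$ is positive and continuous and, for some $c_0,c_\infty>0$,
\[
p(\alpha)=c_0\alpha^{a-1}(1+O(\alpha))\quad(\alpha\to0),\qquad
p(\alpha)\sim c_\infty\alpha^{-b-1}\quad(\alpha\to\infty).
\]
\end{definition}

Put $N=n-1+a$ and $\ell=p/\Omega$. The posterior density of $\alpha$ is proportional to $\ell(\alpha)e^{-\alpha T}$, and given $\alpha$ the posterior law of $\beta S$ is $\Ga(n\alpha)$. Near zero, $\ell(\alpha)$ is of order $\alpha^{N-1}$ and $|g(\alpha)|$ is of order $1/\alpha$. Hence the posterior mean of $H$ exists if and only if $N>1$, that is, $n+a>2$. We assume this from now on. The posterior mean is
\[
\delta_p=\log S+d(T),\qquad d(t)=E_{0,t}\,g(\alpha),
\]
where $E_{j,t}$ denotes expectation under the density proportional to $\alpha^j\ell(\alpha)e^{-\alpha t}$.

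\begin{lemma}\label{lemP}
Fix $j\ge0$.
\begin{enumerate}
\item[(i)] For $t\ge1$ and fixed $z>-N-j$, we have $E_{j,t}(\alpha t)^z=\Gamma(N+j+z)/\Gamma(N+j)+O(1/t)$.
\item[(ii)] For $t\le1$, the moments $E_{j,t}\alpha^{-z}$ with $0\le z<N+j$ and $E_{j,t}(\alpha t)^z$ with $z\ge0$ are bounded in $t$.
\item[(iii)] If $F(\alpha)=A/\alpha+O(1+|\log\alpha|)$ on $(0,\infty)$, then $E_{j,t}F=At/(N+j-1)+O(1+|\log t|)$ on $(0,\infty)$.
\item[(iv)] If $b\le0$, then $E_{0,t}(\alpha t)^{-1/4}$ is bounded for $t\le1$, and $d(t)=\frac12\log t-\frac12\psi(\nu-b)+g_\infty+o(1)$ as $t\to0$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{alem}. \end{proof}

In particular,
\begin{equation}\label{dlin}
d(t)=-\frac{\lambda-1/n}{N-1}\,t+O(1+|\log t|),
\end{equation}
and by Lemma \ref{lemT} the risk of $\delta_p$ is at most $C(1+\alpha^{-2}+\log^2\alpha)$.

\subsection{Shannon entropy}

\begin{theorem}\label{shannon}
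Let $q=1$, and let the prior have indices $(a,b)$ with $n+a>2$. Then $\delta_p$ is admissible under squared error loss if and only if $a\ge2$ and $b\ge0$.
\end{theorem}
\begin{proof}
If $a<2$, then \eqref{dlin} shows that Theorem \ref{dom} applies with $\gamma=(1-1/n)/(n+a-2)>\gamma_n$. The case $b<0$ is treated in Appendix \ref{ab}, and sufficiency in Appendix \ref{asuf}.
\end{proof}

\subsection{Jeffreys, reference and matching priors}

The priors of \cite{ramos} have the following indices.
\[
\begin{array}{l|l|r|r}
\text{Prior}&p(\alpha)&a&b\\\hline
\text{Jeffreys}&p_1=\sqrt{\alpha\psi'(\alpha)-1}&1/2&-1/2\\
\text{Reference for }\beta&p_2=\sqrt{\psi'(\alpha)}&0&-1/2\\
\text{Reference for }\alpha&p_3=\sqrt{\psi'(\alpha)-1/\alpha}&0&0\\
\text{Matching}&p_4=(\alpha\psi'(\alpha)-1)/\sqrt\alpha&-1/2&1/2
\end{array}
\]
For the last three, the posterior mean exists only when $n\ge3$. The case $n=2$ should therefore be excluded from Theorems 3.6, 3.8 and 3.10 of \cite{ramos}.

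The asymptotic variance of the MLE of the Shannon entropy is $v(\alpha)/n$, where $v(\alpha)=(1-\alpha)^2\psi'(\alpha)+2-\alpha$. This suggests the standardized loss $(\delta-H)^2/v(\alpha)$. It has the same admissible estimators as squared error, but its Bayes rule for the prior $p(\alpha)/\beta$ is $\delta_{p/v}$.

\begin{corollary}
Let $q=1$. Each of $\delta_{p_1},\dots,\delta_{p_4}$ is inadmissible whenever it exists. The four rules $\delta_{p_i/v}$ exist for every $n\ge2$, and exactly one of them, $\delta_{p_3/v}$, is admissible.
\end{corollary}
\begin{proof}
All four priors have $a<2$. Since $v(\alpha)=\alpha^{-2}(1+O(\alpha))$ at zero and $v(\alpha)\to1/2$ at infinity, the indices for $p_1/v,\dots,p_4/v$ are $(\frac52,-\frac12)$, $(2,-\frac12)$, $(2,0)$ and $(\frac32,\frac12)$. Apply Theorem \ref{shannon}.
\end{proof}

The admissible rule is the posterior mean under
\begin{equation}\label{good}
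\pi(\alpha,\beta)\propto\frac{\sqrt{\psi'(\alpha)-1/\alpha}}{\beta\,\{(1-\alpha)^2\psi'(\alpha)+2-\alpha\}},
\end{equation}
which satisfies both conditions of Theorem \ref{shannon} with equality.

\subsection{R\'enyi entropy}

\begin{theorem}\label{renyi}
Let $0<q<1$, and let the prior have indices $(a,b)$ with $n+a>2$. Then $\delta_p$ is admissible under squared error loss if and only if $a\ge3$ and $b\ge0$. If $2\le a<3$ and $b\ge0$, no scale-equivariant estimator dominates $\delta_p$.
\end{theorem}
\begin{proof}
Necessity is proved in Appendices \ref{ab} and \ref{aren}, and the other assertions in Appendix \ref{asuf}.
\end{proof}

For $2\le a<3$ and $b\ge0$, the posterior mean of a R\'enyi entropy can thus be improved, but only by a rule that depends on the unit of measurement. For the Shannon entropy this never happens: whenever $\delta_p$ is inadmissible, our proof gives an equivariant improvement.

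\section{Risk comparison}\label{comp}

Let $q=1$ and take $\delta$ as in Theorem \ref{dom}. By \eqref{risk} and Lemma \ref{lemT}, with $U\sim\Ga(n-1)$,
\[
\lim_{\alpha\to0}\alpha^2E(\delta-H)^2=\frac1{n^2}+E\Big(1-\frac1n-\gamma U\Big)^2
=\frac{n^2-n+1}{n^3}+n(n-1)(\gamma-\gamma_n)^2 .
\]
The same formula holds for $\delta^*$ with $\gamma=\gamma_n$. For a posterior mean with $a<2$ we obtain
\begin{equation}\label{ratio}
\lim_{\alpha\to0}\frac{E(\delta_p-H)^2}{E(\delta_p^*-H)^2}=1+\frac{(n-1)^3(2-a)^2}{(n^2-n+1)(n+a-2)^2}.
\end{equation}
The MLE corresponds to $a=1$. Table \ref{tab} gives some values.

\begin{table}[h]
\centering
\caption{The limiting risk ratio \eqref{ratio}.}\label{tab}
\begin{tabular}{c|cccc}
\hline
$n$&MLE&Jeffreys&Reference (both)&Matching\\\hline
5&1.19&1.56&2.35&4.05\\
10&1.10&1.25&1.50&1.89\\
20&1.05&1.12&1.22&1.37\\
50&1.02&1.05&1.08&1.13\\\hline
\end{tabular}
\end{table}

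The matching prior, which was preferred in \cite{ramos}, loses the most in this limit. There is no conflict with the simulations reported there, which used $\alpha\in\{1,2,4\}$. At such shapes the gain of $\delta^*$ is positive but may be very small.

\section{Final Remarks}\label{final}

Within the class of priors considered here, admissibility depends on two exponents only, and the thresholds do not depend on $n$. The prior \eqref{good} gives an admissible estimator of the Shannon entropy for every $n\ge2$, computable by one-dimensional integration.

We do not claim that this estimator dominates those of \cite{ramos}, nor that the improved rules $\delta^*$ are admissible. It remains open to find an explicit rule with both properties, and to find an integral test covering priors with slowly varying factors at the thresholds.

\section{Appendices}\label{app}

\subsection{Proof of Lemmas \ref{lemT} and \ref{lemP}}\label{alem}

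\begin{proof}[Proof of Lemma \ref{lemT}]
We have $Ee^{-zT}=\Omega(\alpha+z)/\Omega(\alpha)$ for $z>-\alpha$. Taking $z=-\tau\alpha$ gives the exponential bound. By Gauss's multiplication formula, $\Omega(\alpha)$ is proportional to $\prod_{j=1}^{n-1}\Gamma(\alpha)/\Gamma(\alpha+j/n)$. Hence $T$ has the law of $-\sum_{j=1}^{n-1}\log B_j$ with independent $B_j\sim\operatorname{Beta}(\alpha,j/n)$, a representation found in \cite{glaser}.

The density of $-\alpha\log B_j$ is
\[
\frac{e^{-x}(1-e^{-x/\alpha})^{j/n-1}}{\alpha \mathrm B(\alpha,j/n)} .
\]
It converges pointwise to the $\Ga(1)$ density as $\alpha\to0$, and to the $\Ga(j/n)$ density as $\alpha\to\infty$. Scheff\'e's lemma gives the two limits. For $j=n-1$ the density is uniformly comparable to $e^{-x}[(1+\alpha)(1-e^{-x/\alpha})]^{-1/n}$, and the bracket lies between $\min(1,x)$ and $1+x$. The other summands are nonnegative, so the last two bounds follow.
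\end{proof}

\begin{proof}[Proof of Lemma \ref{lemP}]
We have $\ell(\alpha)=c\alpha^{N-1}\{1+O(\alpha(1+\alpha)^C)\}$ on $(0,\infty)$. Integrating term by term gives (i).

Under $E_{j,t}$ the variable $\alpha$ decreases stochastically in $t$, which gives the first bound in (ii). Next, $\alpha^j\ell(\alpha)$ is comparable to $\alpha^{N+j-1}(1+\alpha)^{\nu-b-N}$. For large $L$ this is $\alpha^{L-1}$ times a decreasing function. So the positive moments of $\alpha t$ are at most a constant times those of $\Ga(L)$. Part (iii) follows from (i) and (ii).

For (iv), note that $\ell(\alpha)\sim c\alpha^{\nu-b-1}$ at infinity and $\nu-b\ge1/2$. The substitution $x=\alpha t$ shows that, as $t\to0$, $\alpha t$ tends in law to $\Ga(\nu-b)$ and $E_{0,t}(\alpha t)^{-1/4}$ stays bounded. With (ii), this gives $E_{0,t}\log(\alpha t)\to\psi(\nu-b)$. The function $g(\alpha)+\frac12\log\alpha-g_\infty$ vanishes at infinity and is $O(1+1/\alpha)$. It is uniformly integrable by (ii), since $N>1$, so its expectation tends to zero.
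\end{proof}

\subsection{Proof of Theorem \ref{dom}}\label{adom}

\begin{proof}
By \eqref{risk}, adding $e(T)$ to $\delta$ lowers the risk by $E[e(2g-2d-e)]$. Put $e_1=(\gamma-\gamma_n)(T-t_0)_+$ with $t_0>2$, and $e_2=\one\{1\le T\le2\}$. The supports are disjoint, so the gain of $\delta^*$ is $\Delta_1+\Delta_2$, where
\begin{equation}\label{gains}
\Delta_1=E[e_1(2g-2d-e_1)],\qquad \Delta_2=\eta E[e_2(2d-2g-\eta)].
\end{equation}
The constants below do not depend on $t_0$.

Fix $\gamma'$ with $\gamma_n<\gamma'<(\gamma+\gamma_n)/2$. For large $t_0$ we have $-2d-e_1\ge2\gamma'T$ on $\{T>t_0\}$. Since $e_1/T$ is nondecreasing in $T$, Chebyshev's association inequality under the size-biased law gives $E[e_1T]/Ee_1\ge ET^2/ET$. Hence
\[
\Delta_1\ge2\big\{g(\alpha)+\gamma'\max(t_0,ET^2/ET)\big\}Ee_1 .
\]
By \eqref{hg} and Lemma \ref{lemT}, $\alpha\{g(\alpha)+\gamma'ET^2/ET\}\to n(\gamma'-\gamma_n)>0$ as $\alpha\to0$.

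Let $d_0=\min_{[1,2]}d$, and use \eqref{ginf} to choose $\alpha_1$ with $g\le d_0-1$ on $[\alpha_1,\infty)$. For large $t_0$,
\[
\Delta_1\ge Ee_1\quad(\alpha\le\alpha_1+2),\qquad \Delta_1\ge-C\log\alpha\;Ee_1\quad(\alpha\ge\alpha_1+2).
\]
The function $g$ is bounded above. So, for $\eta\le1$,
\[
\Delta_2\ge-C\eta Ee_2\quad(\alpha>0),\qquad \Delta_2\ge\eta Ee_2\quad(\alpha\ge\alpha_1).
\]

Let $\eta$ be the value of $Ee_1/Ee_2$ at $\alpha=\alpha_1+1$. It tends to zero as $t_0\to\infty$. Moreover,
\[
\frac{\partial}{\partial\alpha}\log\frac{Ee_1}{Ee_2}=\frac{E[e_2T]}{Ee_2}-\frac{E[e_1T]}{Ee_1}\le-(t_0-2).
\]
Thus $Ee_1/(\eta Ee_2)$ is at least $e^{t_0-2}$ for $\alpha\le\alpha_1$, and at most $e^{-(t_0-2)(\alpha-\alpha_1-1)}$ for $\alpha\ge\alpha_1+2$. For large $t_0$ we get $\Delta_1+\Delta_2>0$ on both ranges. Between them, both terms are positive.
\end{proof}

\subsection{Proof of Theorems \ref{shannon} and \ref{renyi}: necessity of $b\ge0$}\label{ab}

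\begin{proof}
Let $b<0$ and $\kappa=\frac12\{\psi(\nu-b)-\psi(\nu)\}>0$. We use \eqref{gains} with $e_1=\kappa\one\{T\le t_0\}$, $t_0\le1/2$, and with $e_2$ and $d_0$ as before. By \eqref{ginf} and Lemma \ref{lemP}(iv), as $\alpha\to\infty$ and $t\to0$,
\[
2g(\alpha)-2d(t)-\kappa=\psi(\nu)-\log(\alpha t)+\kappa+o(1).
\]
Also $E[\log(\alpha T)\mid T\le t_0]\le E\log(\alpha T)\to\psi(\nu)$ as $\alpha\to\infty$, by Lemma \ref{lemT}. So there is $\alpha_1$ such that $\Delta_1\ge\frac\kappa2Ee_1$ for all $\alpha\ge\alpha_1$ and all small $t_0$. Since $d(0+)=-\infty$, we also have $\Delta_1/Ee_1\to\infty$ as $t_0\to0$, uniformly on any set where $g$ is bounded below. For $q<1$ the interval $(0,\alpha_1]$ is such a set, and $\delta_p+e_1$ dominates $\delta_p$.

For $q=1$, choose $\alpha_0$ with $g\le d_0-1$ on $(0,\alpha_0]$. Let $\eta$ be the value of $Ee_1/Ee_2$ at $\alpha_0$, so that $\eta\le1$ for small $t_0$. The logarithmic derivative of $Ee_1/Ee_2$ in $\alpha$ is now at least $1/2$. For $\alpha\le\alpha_0$ this gives $\eta Ee_2\ge Ee_1$, and hence
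\[
\Delta_1+\Delta_2\ge\Big(2d_0-1-\kappa-2\sup_{t\le t_0}d(t)\Big)Ee_1>0
\]
for small $t_0$. For $\alpha\ge\alpha_0$ it gives $\Delta_2\ge-Ce^{-(\alpha-\alpha_0)/2}Ee_1$. Enlarge $\alpha_1$ until $Ce^{-(\alpha_1-\alpha_0)/2}<\kappa/2$, and then take $t_0$ so small that $\Delta_1>CEe_1$ on $[\alpha_0,\alpha_1]$. Then $\delta_p+e_1-\eta e_2$ dominates $\delta_p$.
\end{proof}

\subsection{Proof of Theorems \ref{shannon} and \ref{renyi}: sufficiency}\label{asuf}

We use Blyth's method \cite{blyth}, with a covariance bound of the kind used by Eaton \cite{eaton}. The main point is to cut the prior off in a randomly shifted version of $\log\beta$.

\begin{proof}
Let $b\ge0$, and let $a\ge2$ if $q=1$ and $a\ge3$ if $q<1$. Put
\[
M=-\log S,\qquad D=H-\delta_p=h(\alpha)-\log G-d(T).
\]
Suppose that the risk of $\delta_p+e$ nowhere exceeds that of $\delta_p$. By the Rao--Blackwell theorem we may take $e=e(M,T)$. Then at every $(\alpha,\beta)$,
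\begin{equation}\label{basic}
Ee^2\le2E[eD],\qquad\text{and hence}\qquad Ee^2\le4ED^2 .
\end{equation}
It suffices to show that $e=0$ almost everywhere.

\medskip\noindent\emph{Step 1: the weights.}
Let $r=(a-1)/(n-1)>0$. For each $(\alpha,\beta)$, take independent gamma variables $G_1,G_2,V_1,V_2$ with shapes $1,n\alpha,1,r$, independent of $T$. By the beta--gamma identity we may realize $G=\beta S$ as
\[
G=(G_1+G_2)\exp\{-V_1/(n\alpha)\}.
\]
Put $Z=(V_1+V_2)/\alpha$ and
\begin{equation}\label{shift}
s=\log\beta+\log\frac{G_1}{G_1+G_2}-\frac{V_2}{n\alpha}=M+\log G_1-\frac Zn .
\end{equation}
The ratio $G_1/(G_1+G_2)$ is independent of $G_1+G_2$. The first expression in \eqref{shift} therefore shows that $s$ is independent of the data at each $(\alpha,\beta)$. For $R\ge1$ and $0<\varepsilon\le1/50$, define
\[
W=\exp(-|s|/R),\qquad \chi=\chi(\alpha)=\exp(-\varepsilon|\log\alpha|).
\]

Let $\EE$ be the integral of $E$ against the prior, and let $\EE_0=\int p(\alpha)E[\,\cdot\,]\,d\alpha$ act on functions of $(\alpha,T,G_1,G_2,V_1,V_2)$. Changing variables from $\log\beta$ to $M$ gives $\EE=\int dM\,\EE_0$. Note that $\int W\,dM=2R$. By \eqref{basic} and the independence of $s$,
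\begin{equation}\label{Aineq}
A:=\EE[\chi^2We^2]\le2\EE[\chi^2WeD].
\end{equation}
Both integrals converge absolutely, by the risk bound after \eqref{dlin}.

Write $\av{\cdot}$ for conditional expectation given $(M,T)$ under $\EE$, so that $\av D=0$. Set
\[
\bar\chi=\frac{\av{\chi W}}{\av W},\qquad \xi_R=\frac{\av{WD}}{\av W^{1/2}},\qquad F=\EE[(\chi-\bar\chi)^2WD^2].
\]
In Steps 2 and 3 we prove that
\begin{equation}\label{claims}
\sup_{R\ge1}\EE\xi_R^2<\infty,\qquad \lim_{\varepsilon\to0}F=0\quad\text{for each }R.
\end{equation}

Assume this for the moment. Insert $\chi^2=\bar\chi^2+(\chi+\bar\chi)(\chi-\bar\chi)$ in the right side of \eqref{Aineq}. Since $\bar\chi^2\av W\le\av{\chi^2W}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{split}
A\le2\EE\big[\bar\chi^2\av W^{1/2}|e\xi_R|\big]+4\sqrt{AF}.
\end{equation}
In particular $\sqrt A\le2(\EE\xi_R^2)^{1/2}+4\sqrt F$. Letting $\varepsilon\to0$ and then $R\to\infty$ yields $\EE e^2<\infty$, by monotone convergence. Letting $\varepsilon\to0$ in \eqref{split} now yields $\EE[We^2]\le2\EE|e\xi_R|$. As $R\to\infty$ we have $W\to1$, so $\xi_R\to0$ pointwise. Being bounded in $L^2$, $|\xi_R|$ tends weakly to zero. Hence $\EE e^2=0$, as required.

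\medskip\noindent\emph{Step 2: the cutoff in scale.}
If $(W',X')$ is an independent copy of a pair $(W,X)$ with $0\le W\le1$ and $X$ integrable, then
\begin{equation}\label{cov}
\operatorname{Cov}(W,X)^2\le EW\cdot E\big[(\sqrt W-\sqrt{W'})^2(X-X')^2\big].
\end{equation}
This follows from $2\operatorname{Cov}(W,X)=E[(W-W')(X-X')]$ and Cauchy--Schwarz. For our weight, if $W'$ is obtained by shifting $s$ by $x$, then
\begin{equation}\label{trans}
\int(\sqrt W-\sqrt{W'})^2dM\le4\min(x^2/R,R)\le4|x|.
\end{equation}

Write $D=D_1+D_2$, where
\[
D_1=h(\alpha)-\psi(n\alpha+1)+\frac{V_1}{n\alpha}-d(T),\qquad D_2=\psi(n\alpha+1)-\log(G_1+G_2).
\]
Given $(M,T,\alpha,V_1,V_2)$, the variable $D_2$ has mean zero and fourth moment at most $C(1+\alpha)^{-2}$. Apply \eqref{cov} conditionally, resampling $(G_1,G_2)$, and then use Cauchy--Schwarz and \eqref{trans}. This gives
\[
\EE\frac{\av{WD_2}^2}{\av W}\le4\EE_0\big[|\log(G_1/G_1')|(D_2-D_2')^2\big]\le C\int_0^\infty\frac{p(\alpha)}{1+\alpha}\,d\alpha<\infty .
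\]

By \eqref{shift}, $W$ is a function of $(M,G_1,Z)$. Given $T$, the variable $G_1$ is independent of $(\alpha,V_1,V_2)$. Hence $\av{WD_1}=\av{W\bar D}$, where $\bar D=\EE_0[D_1\mid T,Z]$ and $\av{\bar D}=0$. Apply \eqref{cov} conditionally on $(M,T,G_1)$, resampling $Z$ from its law given $T$. We get
\begin{equation}\label{D1}
\EE\frac{\av{WD_1}^2}{\av W}\le4\EE_0\big[\min\{(Z-Z')^2/R,R\}(\bar D-\bar D')^2\big].
\end{equation}

Given $(T,Z)$, the density of $\alpha$ is proportional to $\alpha^{1+r}\ell(\alpha)\exp\{-\alpha(T+Z)\}$. The ratio $V_1/(V_1+V_2)$ has mean $1/(1+r)$ and is independent of $(\alpha,T,Z)$. By \eqref{hg} and Lemma \ref{lemP}(iii),
\[
\bar D=\frac{Z}{n(1+r)}-\frac{\lambda(T+Z)}{N+r}-d(T)+O(1+|\log(T+Z)|).
\]
We chose $r$ so that $n(1+r)=N+r$. Therefore, on $\{Z'\le Z\}$,
\begin{equation}\label{cancel}
\bar D-\bar D'=\frac{1-\lambda}{N+r}(Z-Z')+O\big(1+|\log T|+\log(1+Z)\big).
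\end{equation}
By symmetry it is enough to integrate over this event in \eqref{D1}. By Lemma \ref{lemT}, the error term in \eqref{cancel} contributes at most
\[
C\EE_0\big[Z\{1+|\log T|+\log(1+Z)\}^2\big]\le C\int_0^\infty p(\alpha)\frac{1+\log^2\alpha}{\alpha}\,d\alpha<\infty .
\]
For the Shannon entropy $\lambda=1$, and the linear term in \eqref{cancel} vanishes. For $q<1$ we have $a\ge3$, so $p(\alpha)\le C\alpha^2$, and the linear term contributes at most
\[
C\EE_0\min(Z^4/R,RZ^2)\le C\int_0^\infty\min\Big(\frac1{R\alpha^2},R\Big)d\alpha=2C .
\]
This proves the first claim in \eqref{claims}.

\medskip\noindent\emph{Step 3: the cutoff in shape.}
This step uses only $a\ge2$ and $b\ge0$. Under the probability $\av{\,\cdot\,W}/\av W$, the $L^{10}$ norm of $\chi-\bar\chi$ is at most twice that of $\chi(\alpha)-\chi(1/T)$. Apply H\"older's inequality with exponents $5$ and $5/4$, first conditionally and then in $M$. This gives
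\[
F\le8R\,\EE_0\Phi(T),\qquad \Phi(t)=\|\chi(\alpha)-\chi(1/t)\|_{10}^2\,\|D\|_{5/2}^2,
\]
where the norms are taken under the posterior given $T=t$. We have
\[
|\chi(\alpha)-\chi(1/t)|\le\varepsilon\chi(1/t)\,|\log(\alpha t)|\exp\{\varepsilon|\log(\alpha t)|\}.
\]
By Lemma \ref{lemP}, the first norm is therefore at most $C\varepsilon\chi(1/t)$ for $t\ge1$, and also for $t\le1$ if $b=0$.

Next, $D=g(\alpha)-d(t)+\{\psi(n\alpha)-\log G\}$, and given $\alpha$ the last term has $L^4$ norm at most $C(1+1/\alpha)$. Since $N\ge3>5/2$, Lemma \ref{lemP} bounds $\|D\|_{5/2}$ by $Ct$ for $t\ge1$ and by $C(1+|\log t|)$ for $t\le1$. If $b=0$ and $t\le1$, then $|g(\alpha)-d(t)|\le C(1+1/\alpha+|\log(\alpha t)|)$ by Lemma \ref{lemP}(iv), and the norm is bounded.

By Lemma \ref{lemT}, the region $T\ge1$ contributes to $\EE_0\Phi(T)$ at most
\[
C\varepsilon^2\EE_0T^{2-2\varepsilon}\le C\varepsilon^2\int_0^\infty p(\alpha)\alpha^{2\varepsilon-2}d\alpha\le C\varepsilon .
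\]
If $b=0$, the region $T<1$ contributes at most $C\varepsilon^2\int p(\alpha)\min(1,\alpha^{-2\varepsilon})\,d\alpha\le C\varepsilon$. If $b>0$, then on that region $\Phi(T)\to0$ pointwise and $\Phi(T)\le C(1+\log^2T)$, which is $\EE_0$-integrable. This proves \eqref{claims}, and with it admissibility.

\medskip
Finally, let $q<1$, $a\ge2$ and $b\ge0$, and let the competitor be equivariant. Then we may take $e=e(T)$. Repeat Steps 1 and 3 with $W=1$ and $\EE_0$ in place of $\EE$. Now $\av{WD}=0$, so $A\le16F\to0$ and $e=0$. This is the last assertion of Theorem \ref{renyi}.
\end{proof}

\subsection{Proof of Theorem \ref{renyi}: necessity of $a\ge3$}\label{aren}

\begin{proof}
Let $q<1$ and $a<3$. Put $K=N-1>0$, $m=-n\log S$, $\mu=n\log\beta$ and
\[
J=n(\delta_p-H)=\mu-m+nd(T)-nh(\alpha).
\]
By \eqref{dlin}, $nd(t)=t/K+O(1+|\log t|)$. We construct $e(m,T)$ such that, at every $(\alpha,\beta)$,
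\begin{equation}\label{goal}
E[eJ]>0\qquad\text{and}\qquad Ee^2\le CE[eJ]<\infty.
\end{equation}
Then $\delta_p-\omega e$ dominates $\delta_p$ for small $\omega>0$.

\medskip\noindent\emph{Step 1: the limit $\alpha\to0$.}
The variable $\alpha(m-\mu)=-n\alpha\log G$ has density $\exp\{-z-\exp(-z/(n\alpha))\}/\Gamma(n\alpha+1)$. As $\alpha\to0$ it tends to $\Ga(1)$ in total variation, with bounded moments. Together with Lemma \ref{lemT} and \eqref{hg}, this gives
\begin{equation}\label{transfer}
E[eJ]=L(e)+o(\alpha^{-2})\qquad(\alpha\to0),
\end{equation}
uniformly over $\mu$ and over all $e$ with $|e(m,t)|\le Ct$, where
\[
L(e)=\frac{\alpha^n}{\Gamma(n-1)}\int_0^\infty\!\!\int_\mu^\infty e(m,t)\Big(\mu-m+\frac tK\Big)t^{n-2}\exp\{-\alpha(m-\mu+t)\}\,dm\,dt .
\]

Let $Q(u,\mu)$ be smooth with compact support in $\{u>\mu\}$, and suppose that $\int Q(u,\mu)\,d\mu=0$ for every $u$. Then $\Theta(u,t)=t^N\int_0^tQ(u,u-y)\,dy$ has compact support in $\{t>0\}$. So does
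\[
e_Q(m,t)=t^{2-n}\Theta_{tt}(m+t,t),
\]
where subscripts denote derivatives in the second argument. For $y=u-\mu>0$, integration by parts gives
\[
\int_0^y\Theta_{tt}(u,t)\Big(\frac NKt-y\Big)dt=\frac{y\Theta_t(u,y)-N\Theta(u,y)}K=\frac{y^{N+1}Q(u,\mu)}K .
\]
Substituting $u=m+t$ in $L$, we obtain
\begin{equation}\label{LQ}
L(e_Q)=\frac{\alpha^n}{K\Gamma(n-1)}\int_\mu^\infty Q(u,\mu)(u-\mu)^{N+1}\exp\{-\alpha(u-\mu)\}\,du .
\end{equation}

\medskip\noindent\emph{Step 2: a perturbation with $L>0$.}
Put $\theta=2^{a-3}<1$ and $\eta=(1-\theta)/2$. Choose $A>4$ with
\begin{equation}\label{Achoice}
\Big(\frac{A-4}{A+4}\Big)^{N+1}\ge\theta+\eta .
\end{equation}
Take smooth probability densities $\sigma,\tilde\sigma,\varphi,\tilde\varphi$ supported in $[-2,-1]$, $[3,4]$, $[-2A,-A]$ and $[-2,2]$ respectively, with $\tilde\varphi>0$ on $[-1,1]$. Write $\sigma_k(x)=2^{-k}\sigma(2^{-k}x)$, and likewise for the others. For $k\ge0$ the function
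\[
Q_k(u,\mu)=\theta^{-k}\big\{\sigma_{k+1}(u)(\varphi_k-\varphi_{k+1})(\mu)+\eta\tilde\sigma_k(u)(\tilde\varphi_k-\varphi_k)(\mu)\big\}
\]
satisfies the conditions of Step 1. Since $\theta^{-1}2^{N-n-1}=2$, scaling gives $e_{Q_k}(m,t)=2^ke_{Q_0}(2^{-k}m,2^{-k}t)$. Hence $\sum_k|e_{Q_k}|\le Ct$, and there is $\varepsilon\in(0,1/4]$ such that $e_*=\sum_ke_{Q_k}$ vanishes unless $t\ge2\varepsilon(1+|m|)$.

Regrouping the terms,
\[
\sum_{k\ge0}Q_k=\sum_{k\ge0}\theta^{-k}\varphi_k(\mu)\big(\sigma_{k+1}-\theta\one_{\{k\ge1\}}\sigma_k-\eta\tilde\sigma_k\big)(u)
+\eta\sum_{k\ge0}\theta^{-k}\tilde\varphi_k(\mu)\tilde\sigma_k(u).
\]
Each term of the first sum contributes a nonnegative amount to \eqref{LQ}. Indeed, the support of $\sigma_{k+1}$ lies to the left of those of $\sigma_k$ and $\tilde\sigma_k$, so the exponential factor is larger there. For $\mu\le-A2^k$ and $|u|\le4\cdot2^k$, any two values of $(u-\mu)^{N+1}$ have ratio at least $\theta+\eta$, by \eqref{Achoice}.

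The terms of the second sum are nonnegative. If $\alpha(1+|\mu|)\le\Lambda$, choose $k\ge0$ with $\Lambda/\alpha\le2^k<2\Lambda/\alpha$. Then $|\mu|\le2^k$, and the $k$th term alone gives
\[
L(e_*)\ge c_\Lambda\,\alpha^n\theta^{-k}2^{kN}=c_\Lambda\,\alpha^n2^{k(n+2)}\ge c'_\Lambda\,\alpha^{-2}.
\]

For $R\ge1$ define
\[
e_0(m,t)=Re_*(m/R,t/R),\qquad \tilde\mu=\mu-n\log(1+n\alpha),\qquad \rho=R+|\tilde\mu| .
\]
If $\alpha\rho\le\Lambda$ and $R\ge\Lambda$, then $\alpha\le\Lambda/R$ and $\alpha(R+|\mu|)\le\Lambda+n\log(1+n)$. By scaling and \eqref{transfer}, for each $\Lambda$ there is $c_\Lambda>0$ such that, for all sufficiently large $R$,
\begin{equation}\label{bulk}
E[e_0J]\ge c_\Lambda\alpha^{-2}\qquad\text{whenever }\alpha\rho\le\Lambda .
\end{equation}

\medskip\noindent\emph{Step 3: the range where $\alpha\rho$ is large.}
Let $\mathcal A=\{T\ge\varepsilon(R+|m|)\}$ and $e_1=T\one_{\mathcal A}$, so that $|e_0|\le Ce_1$. We claim that there are $R_0$ and $\Lambda_1$ such that, uniformly in $R\ge R_0$,
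\begin{equation}\label{edge}
E[e_1J]\ge cEe_1^2\quad(\alpha\rho\ge\Lambda_1),\qquad E|e_0J|=o(Ee_1^2)\quad(\alpha\rho\to\infty).
\end{equation}

Put $Y=m-\tilde\mu=-n\log\{G/(1+n\alpha)\}$. This variable is independent of $T$, and $R+|m|$ differs from $\rho$ by at most $|Y|$. We have
\[
J=-Y+nd(T)+n\{\log(1+n\alpha)-h(\alpha)\},
\]
where the last term is bounded below and is $O(1+|\log\alpha|)$. By Stirling's formula,
\[
E\exp(\pm\alpha Y/2)=(1+n\alpha)^{\pm n\alpha/2}\,\frac{\Gamma(n\alpha\mp n\alpha/2)}{\Gamma(n\alpha)}\le C\exp(C\alpha).
\]
In particular $|Y|\le C(1+1/\alpha)$ with probability at least $1/2$.

Let $\kappa=1/(16K+4)$, $\Xi=T+|Y|/2$ and $\mathcal C=\{\Xi>(1+\kappa)\varepsilon\rho\}$. Suppose $\alpha\rho\ge1$. The lower tail bound and the exponential moments in Lemma \ref{lemT} give, respectively,
\begin{align*}
P(\mathcal A)&\ge c\exp\{-(1+\kappa/4)\varepsilon\alpha\rho-C\alpha\},\\
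E[\Xi^2;\mathcal C]&\le C\rho^2\exp\{-(1+\kappa/2)\varepsilon\alpha\rho+C\alpha\}.
\end{align*}
If $\varepsilon R\ge1$, then on $\mathcal A\cap\mathcal C$ we have $\rho^2+T^2+T|J|\le C(1+\alpha)\Xi^2$, because $|\log\alpha|\le\alpha+\rho$. Since $\rho\ge R$, for large $R_0$ it follows that
\begin{equation}\label{bad}
E[\rho^2+T^2+T|J|;\,\mathcal A\cap\mathcal C]\le C\rho^2P(\mathcal A)\exp(-\kappa\varepsilon\alpha\rho/8).
\end{equation}

On $\mathcal A\setminus\mathcal C$ we have $\varepsilon\rho-\varepsilon|Y|\le T\le(1+\kappa)\varepsilon\rho-|Y|/2$. This implies $|Y|\le4\kappa\varepsilon\rho$ and $|T-\varepsilon\rho|\le\kappa\varepsilon\rho$. Therefore $T<2\varepsilon(R+|m|)$, so $e_0=0$ on this event. For large $R_0$ we also have there
\[
J\ge\Big(\frac{1-\kappa}K-4\kappa\Big)\varepsilon\rho-C\log\rho=\frac{3\varepsilon\rho}{4K}-C\log\rho\ge\frac{\varepsilon\rho}{2K}.
\]
Together with \eqref{bad}, these bounds show that $Ee_1^2$ is comparable to $\rho^2P(\mathcal A)$ when $\alpha\rho$ is large, and they prove \eqref{edge}.

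\medskip\noindent\emph{Step 4: conclusion.}
For $\alpha\le1$ we have $|E[e_1J]|+Ee_1^2\le C_1\alpha^{-2}$, with $C_1$ independent of $R$. Put $\zeta=c_{\Lambda_1}/(2C_1)$, with $c_{\Lambda_1}$ from \eqref{bulk}, and let $e=e_0+\zeta e_1$. By \eqref{edge}, choose $\Lambda_2\ge\Lambda_1$ so that $E|e_0J|\le\frac\zeta2E[e_1J]$ for $\alpha\rho\ge\Lambda_2$. Finally, fix $R\ge\max(R_0,\Lambda_2)$ so large that \eqref{bulk} holds for both $\Lambda_1$ and $\Lambda_2$.

If $\alpha\rho\le\Lambda_1$, then $E[eJ]\ge\frac12c_{\Lambda_1}\alpha^{-2}\ge\zeta Ee_1^2$. If $\Lambda_1\le\alpha\rho\le\Lambda_2$, then $E[e_0J]\ge0$, so $E[eJ]\ge\zeta E[e_1J]$. If $\alpha\rho\ge\Lambda_2$, then $E[eJ]\ge\frac\zeta2E[e_1J]$. In all three cases $E[eJ]\ge cEe_1^2>0$. Since $|e|\le Ce_1$, this proves \eqref{goal}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{blyth} C. R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22 (1951), 22--42.
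\bibitem{bh} L. D. Brown and J. T. Hwang. A unified admissibility proof. In \emph{Statistical Decision Theory and Related Topics III}, Academic Press, 1982.
\bibitem{eaton} M. L. Eaton. A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. \emph{Ann. Statist.} 20 (1992), 1147--1179.
\bibitem{glaser} R. E. Glaser. The ratio of the geometric mean to the arithmetic mean for a random sample from a gamma distribution. \emph{J. Amer. Statist. Assoc.} 71 (1976), 480--487.
\bibitem{karlin} S. Karlin. Admissibility for estimation with quadratic loss. \emph{Ann. Math. Statist.} 29 (1958), 406--436.
\bibitem{komaki} F. Komaki. Bayesian prediction in gamma models: admissibility and infinitesimal prediction. arXiv:2606.18700, 2026.
\bibitem{kourouklis} S. Kourouklis. Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location. arXiv:2610.13460, 2026.
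\bibitem{li} X. Li and F. Komaki. Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374, 2026.
\bibitem{masih} Masihuddin and N. Misra. Shrinkage estimators dominating some naive estimators of the selected entropy. arXiv:2209.10330, 2022.
\bibitem{misra} N. Misra, H. Singh and E. Demchuk. Estimation of the entropy of a multivariate normal distribution. \emph{J. Multivariate Anal.} 92 (2005), 324--342.
\bibitem{ramos} E. Ramos, O. A. Egbon, P. L. Ramos, F. A. Rodrigues and F. Louzada. Objective Bayesian analysis for the differential entropy of the Gamma distribution. arXiv:2012.14081, 2020.
\bibitem{rukhin} A. L. Rukhin. Admissibility and minimaxity results in the estimation problem of exponential quantiles. \emph{Ann. Statist.} 14 (1986), 220--237.
\bibitem{rs} A. L. Rukhin and W. E. Strawderman. Estimating a quantile of an exponential distribution. \emph{J. Amer. Statist. Assoc.} 77 (1982), 159--162.
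\bibitem{stein} C. Stein. Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.} 16 (1964), 155--160.
\bibitem{tanaka} H. Tanaka, N. Pal and W. K. Lim. On improved estimation of a gamma shape parameter. \emph{Statistics} 49 (2015), 84--97.
\end{thebibliography}

\end{document}
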